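# Learning Causal Effects from Partially Modelled Mechanisms: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable causal effect may be impossible to learn from finite samples when some variables are high-dimensional. Some mechanisms must then be modelled, and this paper determines which ones. We let each mechanism of a structural causal model depend on some of its arguments through a class of pseudo-dimension $d$, and on the remaining arguments arbitrarily. We add a bidirected edge between any two mechanisms that depend arbitrarily on a common variable. Under overlap, the effect is learnable with a sample size independent of the alphabets if and only if it is identifiable in this augmented graph. In that case, a weighted empirical risk minimizer attains error $\tilde O((d^2/m)^{1/3})$ from $m$ samples, without access to the true weights. This rate is optimal up to logarithms, already for a front-door graph with two covariates. With a single high-dimensional variable, the rate improves to $\tilde O((d/m)^{1/2})$ in every graph that meets the criterion.

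## 1 Introduction

Whether an effect $P(\mathbf y|do(\mathbf x))$ is determined by a causal graph and the observational distribution can be decided by complete algorithms [22, 13, 21]. Jung, Tian and Bareinboim [14] asked how to pass from such an answer to an estimate when the data are high-dimensional. They wrote every identifiable effect as a weighted distribution and proposed learning it by *weighted empirical risk minimization* (WERM). Their convergence rate concerns an objective that contains the true weights. It leaves open when the effect can be learned from the sample alone.

Identifiability does not suffice for this. Robins and Ritov [20] showed that the back-door functional has no uniformly consistent estimator if both treatment and outcome depend arbitrarily on a continuous covariate; see also [3, 16, 5]. Modelling either one of the two is enough, which is the basis of double robustness [4]. In that setting, bounding the complexity of the outcome model already gives the parametric rate [11].

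Sufficient conditions of this kind are known for longitudinal, front-door, napkin and other functionals [17, 9, 6, 10]. For arbitrary identifiable effects, the estimator of [15] assumes convergence of its nuisance estimates, while the finite-sample bounds of [7] grow with the alphabet size. To our knowledge, there is no necessary and sufficient condition for general graphs.

The goal of this paper is to provide one. We call an argument of a mechanism *free* if the mechanism may depend on it arbitrarily.

**Example 1.** Take the front-door graph $X\to Z\to Y$, $X\leftrightarrow Y$. Add two high-dimensional covariates $W_1,W_2$, each a parent of both $Z$ and $Y$. The effect of $X$ on $Y$ is identifiable. Our results give the following worst-case errors, up to logarithms, when the model classes have logarithmic dimension.

| Free for $Z$ | Free for $Y$ | Error from $m$ samples |
|---|---|---|
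| $W_1,W_2$ | none | $m^{-1/2}$ |
| $W_1$ | $W_2$ | $m^{-1/3}$ |
| $W_1$ | $W_1$ | bounded away from zero |

In the last row $W_1$ is recorded without error, yet it acts as a hidden confounder of $Z$ and $Y$. In the middle row neither mechanism can be estimated, yet the effect can. $\square$

Our contributions are as follows:

1. We prove that an effect is learnable exactly when it is identifiable in an augmented graph (Thm. 1). Existing identification algorithms therefore decide learnability in polynomial time.
2. We show that WERM on recombined samples learns every such effect at rate $(d^2/m)^{1/3}$, and that this rate is optimal, both up to logarithms (Thms. 2 and 4).
3. We obtain the rate $(d/m)^{1/2}$, up to logarithms, under a graphical condition that covers the setting of one high-dimensional covariate studied in [14] (Thm. 3).

The results concern sample complexity. We do not claim that the learner is computationally efficient. The proofs are in the Appendix.

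## 2 Preliminaries

**Structural Causal Models.** A causal graph $G$ has directed and bidirected edges over variables $\mathbf V=\{V_1,\dots,V_n\}$. The variables are topologically ordered and identified with their indices. Their alphabets are finite but arbitrarily large, so one vertex may stand for a long vector.

A structural causal model (SCM) has independent latent variables, uniform on $[0,1]$. There is one for each nonempty set of vertices that are pairwise joined by bidirected edges, including single vertices. The latents of the sets containing $i$ form $\mathbf U_i$. The *mechanism* of $V_i$ is a conditional distribution $P(v_i|\mathbf{pa}_i,\mathbf u_i)$.

**Notations.** We write $G_{\mathbf A}$ for the subgraph on $\mathbf A$, and $An(\mathbf S)_{G_{\mathbf A}}$ for $\mathbf S$ together with its ancestors there. A set $\mathbf A'\subseteq\mathbf A$ is *ancestral* in $G_{\mathbf A}$ if $\mathbf A'=An(\mathbf A')_{G_{\mathbf A}}$. We set $\mathbf A_{\le i}=\{l\in\mathbf A:l\le i\}$, and similarly for $<,>,\ge$. The marginal law of $V_i$ is $\nu_i$, with $\nu_{\mathbf A}=\prod_{i\in\mathbf A}\nu_i$ and $\nu=\nu_{\mathbf V}$.

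**Causal Effects Identification.** A *$C$-component* is a connected component under bidirected edges. The *$C$-factor* of $\mathbf A$ is $Q[\mathbf A]=\mathbb E_{\mathbf U}\prod_{i\in\mathbf A}P(v_i|\mathbf{pa}_i,\mathbf U_i)$. Fix disjoint sets $\mathbf X,\mathbf Y$ and let $\mathbf D=An(\mathbf Y)_{G_{\mathbf V\setminus\mathbf X}}$. Then $P(\mathbf y|do(\mathbf x))=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D]$.

**Proposition 1 (Identification [22, 13, 21]).** *Let $\mathbf S$ be a $C$-component of $G_{\mathbf D}$. Starting from $\mathbf T=\mathbf V$, alternately replace $\mathbf T$ by $An(\mathbf S)_{G_{\mathbf T}}$ and by the $C$-component of $G_{\mathbf T}$ containing $\mathbf S$, until neither step changes it. The effect is identifiable in $G$ if and only if the final $\mathbf T$ equals $\mathbf S$ for every $\mathbf S$.*

**Learning Targets.** For a given function $f$ with values in $[0,1]$, let
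$$\theta_f=\sum_{\mathbf x,\mathbf y}\nu_{\mathbf X}(\mathbf x)\,P(\mathbf y|do(\mathbf x))\,f(\mathbf x,\mathbf y).$$
An indicator $f$ gives $\nu_{\mathbf X}(\mathbf x)P(\mathbf y|do(\mathbf x))$. For a hypothesis $h\in\mathcal H$ with loss $\ell_h(\mathbf x,\mathbf y)=\ell(h(\mathbf x),\mathbf y)\in[0,1]$, the *causal risk* is $\mathcal R(h)=\theta_{\ell_h}$. The data are $m$ independent observations from $P(\mathbf v)$.

## 3 Representing Unmodelled Dependence as Confounding

The *arguments* of mechanism $i$ are $V_i$ and its parents. A *pattern* selects a subset $\mathbf R_i$ of them as free and calls the others *modelled*.

**Definition 1 (Partially modelled SCMs).** Fix $c>1$. Let $\mathcal F_i$ be a class of $[1/c,c]$-valued functions of the modelled arguments of mechanism $i$. The model class $\mathfrak M$ consists of the SCMs for $G$ with
$$P(v_i|\mathbf{pa}_i,\mathbf u_i)=\mu_i(v_i)\,k_i(v_i,\mathbf{pa}_i,\mathbf u_i).$$
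Here $\mu_i$ is any distribution. For every value of $(\mathbf r_i,\mathbf u_i)$, the function $k_i$ of the modelled arguments must belong to $\mathcal F_i$.

The learner knows $G$, the pattern and the classes $\mathcal F_i$. It knows neither the $\mu_i$ nor how the free arguments and latents select members of $\mathcal F_i$. The constant $c$ expresses overlap, in the role played by bounded weights in [14, Thm. 3].

A variable with boundedly many values need never be declared free. Allowing a separate member of $\mathcal F_i$ for each of its values multiplies the pseudo-dimension by at most a constant.

**Definition 2 (Learnability).** The effect is *learnable* under a pattern if, for all $c$ and $d$,
$$\inf_{\hat\theta}\ \sup_{M\in\mathfrak M}\ \mathbb E|\hat\theta-\theta_f|\longrightarrow0\qquad(m\to\infty),$$
uniformly over the alphabets, the classes $\mathcal F_i$ of pseudo-dimension at most $d$, and $f$.

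**Definition 3 (Augmented graph).** The graph $G^+$ is obtained from $G$ by adding $V_i\leftrightarrow V_l$ whenever $i\ne l$ and $\mathbf R_i\cap\mathbf R_l\neq\emptyset$.

**Theorem 1 (Soundness and completeness).** *Suppose that no treatment is a free argument of its own mechanism. Then $P(\mathbf y|do(\mathbf x))$ is learnable if and only if it is identifiable in $G^+$.*

*If it is not identifiable in $G^+$, then for every $c>1$ there is $\delta_0=\delta_0(n,c)>0$ with the following property. For every $m$ there are alphabets, classes with $|\mathcal F_i|\le8$, and a function $f$ for which every estimator has worst-case expected error at least $\delta_0$. The same holds for the excess causal risk over a class of two hypotheses.*

In words, a variable on which two mechanisms depend arbitrarily is as harmful as a hidden confounder between them, and there is no other obstacle to learning. The condition on treatments is used only for necessity. By the remark above, it is no restriction for binary treatments.

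## 4 Learning Causal Effects via WERM on Recombined Samples

From now on, $C$ denotes positive constants that depend only on $n$ and $c$.

### 4.1 Learning Algorithm

We work with the stabilized $C$-factors $q_{\mathbf A}=Q[\mathbf A]/\nu_{\mathbf A}$ and write $p=q_{\mathbf V}$. Since $q_{\mathbf D}$ depends only on $\mathbf D\cup\mathbf X$,
$$\theta_f=\int f\,q_{\mathbf D}\,d\nu.\tag{1}$$
Points from $\nu$ are obtained by taking each coordinate from a different observation. Thus $q_{\mathbf D}$ is the ideal weight for such recombined samples.

A *split* is a pair of disjoint sets with no bidirected edge of $G^+$ between them. For a function on a product grid $\Lambda=\prod_i\Lambda_i$, let $\mathrm{Av}_{\mathbf A}$ average over the coordinates in $\mathbf A$, and let $\langle\cdot\rangle$ average over all coordinates.

**Definition 4 (Reachable sets and their weights).** Let $\hat p$ be a positive function on $\Lambda$. The set $\mathbf V$ is reachable, with $\hat q_{\mathbf V}=\hat p$. If $\mathbf A$ and $\mathbf B$ are reachable, so are:

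1. any ancestral set $\mathbf A'$ of $G_{\mathbf A}$, with $\hat q_{\mathbf A'}=\mathrm{Av}_{\mathbf A\setminus\mathbf A'}\,\hat q_{\mathbf A}$;
2. any union $\mathbf S$ of $C$-components of $G^+_{\mathbf A}$, with $\hat q_{\mathbf S}=\prod_{i\in\mathbf S}\big(\mathrm{Av}_{\mathbf A_{>i}}\hat q_{\mathbf A}\big/\mathrm{Av}_{\mathbf A_{\ge i}}\hat q_{\mathbf A}\big)$;
3. $\mathbf A\cup\mathbf B$ if $(\mathbf A,\mathbf B)$ is a split, with $\hat q_{\mathbf A\cup\mathbf B}=\hat q_{\mathbf A}\hat q_{\mathbf B}$.

We fix one shortest derivation for each reachable set. By Prop. 1, $\mathbf D$ is reachable whenever the effect is identifiable in $G^+$.

---
**Algorithm 1:** Recombined WERM

**Input:** $m$ observations; a finitely supported prior $\Pi$ on $\mathfrak M$. Let $N=\lfloor m/n\rfloor$.

1. Draw $t$ uniformly from $\{0,\dots,\lfloor N/2\rfloor-1\}$. Draw $J_1,\dots,J_t\in[N]^n$ uniformly, subject to their $i$th coordinates being distinct for each $i$.
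2. Build an array $a$ with cells $a_i(s)$ for $i\le n$, $s\le N$, and write $a(j)=(a_1(j_1),\dots,a_n(j_n))$. Place $t$ whole observations at $a(J_1),\dots,a(J_t)$. Fill every other cell $a_i(s)$ with the $V_i$-coordinate of its own fresh observation.
3. Let $\Lambda_i\subseteq[N]$ be the positions in column $i$ not used by $J_1,\dots,J_t$. Let $O=(t,a,J_1,\dots,J_t)$.
4. For $j\in\Lambda$, let $\hat p(j)$ be the posterior mean of $p(a(j))$ given $O$. Compute $\hat q_{\mathbf D}$ by Def. 4.
5. **Return** $\hat\theta_f=\langle f\hat q_{\mathbf D}\rangle$, or an $\hat h\in\mathcal H$ minimizing $\langle\ell_h\hat q_{\mathbf D}\rangle$ to within $1/N$.
---

The weights $\hat q_{\mathbf D}$ need not approach the true ones. The proof shows instead that posterior averaging nearly commutes with the identification algorithm for $G^+$. It commutes with sums exactly, and with products up to a posterior covariance. That covariance is small across a split, because the two sides share no latent and no free argument.

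### 4.2 Learning Guarantees

**Theorem 2 (Learning guarantee).** *Suppose the effect is identifiable in $G^+$. Let $N\ge4$, $\epsilon\in[1/N,1]$ and $H\ge\log N$. Suppose that on any $N^n$ points each $\mathcal F_i$ has a sup-norm $\epsilon$-cover of size at most $e^H$. Let $\{\ell_h\}$ have pseudo-dimension at most $d_{\mathcal H}$, where $d_{\mathcal H}\ge1$, and put*
$$\rho=\epsilon+(H^2/N)^{1/3}.$$
*For each of the two tasks, $\Pi$ can be drawn at random from finitely many priors, independently of the data, so that for every $M\in\mathfrak M$,*
$$\mathbb E|\hat\theta_f-\theta_f|\le C\rho,\qquad \mathbb E\,\mathcal R(\hat h)-\inf_{h\in\mathcal H}\mathcal R(h)\le C\rho+C\sqrt{d_{\mathcal H}\log N/N}.\tag{2}$$

For classes of pseudo-dimension at most $d$, with $d\ge1$, one can take $\epsilon=1/N$ and $H=Cd\log N$ [2, Thm. 12.2]. This gives the rate $\tilde O((d^2/m)^{1/3})$ and the sufficiency half of Thm. 1.

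More generally, suppose the fat-shattering dimensions are bounded at every scale. Then $H=O(\log^2N)$ for each fixed $\epsilon$ [1], so the error still tends to zero.

**Theorem 3 (Parametric rate).** *Suppose in addition that the $\mathcal F_i$ have pseudo-dimension at most $d$, with $d\ge1$, and that any two vertices with nonempty $\mathbf R_i$ are joined by a bidirected edge of $G^+$. Then (2) holds with $\rho=\sqrt{d/N}\,\log^2N$.*

The graphical condition holds automatically when only one variable is ever free. Without the condition, the cube root cannot be avoided.

**Theorem 4 (Optimality of the cube root).** *Take the graph of Example 1 with $\mathbf R_Z=\{W_1\}$, $\mathbf R_Y=\{W_2\}$ and no other free arguments. Let $c>1$ and $m\ge100$, and let $r\ge1$ be an integer with $r^2\le m/(10\log m)^3$. There are alphabets, classes of pseudo-dimension at most $Cr\log m$, and a function $f$ such that*
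$$\inf_{\hat\theta}\sup_{M\in\mathfrak M}\mathbb E|\hat\theta-\theta_f|\ge C^{-1}(r^2/m)^{1/3}.$$

Here $G^+=G$, so Thm. 2 applies. The two bounds agree in both $d$ and $m$ up to logarithms.

## 5 Examples

We apply the criterion to two graphs from [14]. In both, $W$ is high-dimensional and the other variables have boundedly many values. Every learnable case then has the rate of Thm. 3.

**Example 2 (Surrogate endpoint).** The graph is $W\to R\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$. Only the mechanisms of $W$ and $R$ have $W$ as an argument. If either one models it, then $G^+=G$ and the effect is learnable. Otherwise $G^+$ gains $W\leftrightarrow R$. It is then a single $C$-component made of ancestors of $Y$, so the effect is not learnable. $\square$

**Example 3 (Job training).** The graph is $X\to Z\to Y$, with $W$ a parent of all three and with $W,X,Y$ pairwise confounded. If $W$ is modelled in the mechanism of $Z$, or in all three of the others, then $G^+=G$. In every other case $G^+$ is a single $C$-component made of ancestors of $Y$. These two options are therefore the only ones that make the effect learnable. $\square$

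## 6 Conclusion

Learnability of a causal effect reduces to identifiability in a larger graph. WERM on recombined samples attains the optimal worst-case rate up to logarithms.

The result has limits. The priors come from a minimax argument, the constants may grow quickly with $n$, and overlap is imposed conditionally on the latents. We have also not determined the exact rate for every individual graph and pattern.

# Appendix

## A Proofs of the Learning Guarantees

### A.1 Background Results

Let $s_i(v_i)=\mathbb E[k_i(v_i,\mathbf{Pa}_i,\mathbf U_i)]\in[1/c,c]$, so that $\nu_i=s_i\mu_i$. Then
$$q_{\mathbf A}=\int\prod_{i\in\mathbf A}\frac{k_i}{s_i}\,d\mathbf u.$$
The two sides of a split share no latent, and each $k_i/s_i$ integrates to one against $\nu_i$. Integrating in reverse topological order for the second identity, we get
$$q_{\mathbf A\cup\mathbf B}=q_{\mathbf A}q_{\mathbf B}\ \text{ for a split},\qquad \int q_{\mathbf A}\,d\nu_{\mathbf A\setminus\mathbf A'}=q_{\mathbf A'}\ \text{ for $\mathbf A'$ ancestral in $G_{\mathbf A}$}.\tag{3}$$

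Until the last step of the proof, fix a prior $\Pi$ and let $M\sim\Pi$. We read a function of $\mathbf v$ as a function of $j\in[N]^n$ by evaluating it at $a(j)$. For a random function $g$ and $\lambda\in\{1,2\}$, put
$$\|g\|_\lambda=\big(\mathbb E\langle|g|^\lambda\rangle\big)^{1/\lambda},\qquad g^{\mathcal G}=\mathbb E[g\mid\mathcal G].$$

We use two facts throughout:

- The functions $q_{\mathbf A}$, $q_{\mathbf A}^{\mathcal G}$ and $\hat q_{\mathbf A}$ take values in $[1/C,C]$.
- Given $(M,t,J_1,\dots,J_t)$, the cells $a_i(s)$ with $s\in\Lambda_i$ are independent with laws $\nu_i$. Also $|\Lambda_i|\ge N/2$.

The first lemma adapts the chain-rule bound for predictive densities [23] to the recombined array.

**Lemma A.1 (Side information changes the prediction little).** *Let $\boldsymbol\omega$ be independent of $(M,O)$. Let $Z$ be a function of $(M,a,\boldsymbol\omega)$ with at most $e^\beta$ values. Then*
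$$\big\|\mathbb E[p\mid O,\boldsymbol\omega,Z]-\hat p\big\|_2^2\le C(\beta+1)/N.$$

*Proof.* By independence we may fix $\boldsymbol\omega$. Let $\mathbb P_t$ be the law when $t$ whole observations are placed. Write $O_t=(a,J_1,\dots,J_t)$, with grid $\Lambda$. Placing a whole observation at $j$ multiplies the probability of the array by $p(j)$. Hence, for $j\in\Lambda$,
$$\mathbb P_{t+1}(M,O_t,J_{t+1}=j)=\mathbb P_t(M,O_t)\,p(j)/|\Lambda|.\tag{4}$$
In particular, the law of $(M,O_t)$ under $\mathbb P_{t+1}$ has density $S=\langle p\rangle$ with respect to $\mathbb P_t$.

Integrating $p$ against $\nu$ in all coordinates but one gives $1$. So under $\mathbb P_t$, given $M$ and the positions, $p(j)$ and $p(j')$ have mean one and are uncorrelated unless $j,j'\in\Lambda$ agree in at least two coordinates. Therefore
$$\mathbb E_t(S-1)^2\le C/N^2.\tag{5}$$

Let $\Xi=-\log\mathbb P_t(Z\mid O_t)$ and $\Phi_t=\mathbb E_t\Xi\in[0,\beta]$. Since $\mathbb P_t(\Xi>\beta+x)\le e^{-x}$, we have $\mathbb E_t\Xi^2\le(\beta+2)^2$. By Gibbs' inequality, (5) and Cauchy–Schwarz, the entropy of $Z$ given $O_t$ under $\mathbb P_{t+1}$ is at most
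$$\mathbb E_t[S\,\Xi]\le\Phi_t+C(\beta+2)/N.$$
Let $I_t$ be the mutual information $I(Z;J_{t+1}\mid O_t)$ under $\mathbb P_{t+1}$. Then $I_t\le\Phi_t-\Phi_{t+1}+C(\beta+2)/N$. Summing over $t<\lfloor N/2\rfloor$ gives $\sum_tI_t\le C(\beta+1)$.

Let $p^Z=\mathbb E_t[p\mid O_t,Z]$. By (4), $J_{t+1}$ has density $p^Z/\langle p^Z\rangle$ on $\Lambda$ given $(O_t,Z)$, and density $\hat p/\langle\hat p\rangle$ given $O_t$. The expected Kullback–Leibler divergence between these densities is $I_t$.

For densities bounded by $C$, the divergence is at least the squared Hellinger distance, and so at least $1/C$ times the squared $L^2$ distance. Since $S\ge1/C$, the resulting bound transfers from $\mathbb P_{t+1}$ to $\mathbb P_t$. Both normalizers are conditional expectations of $S$, so they satisfy (5). Thus
$$\mathbb E_t\langle(p^Z-\hat p)^2\rangle\le C(I_t+N^{-2}).$$
Averaging over $t$ completes the proof. $\square$

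For a $\sigma$-field $\mathcal G\supseteq\sigma(O)$, define
$$\Delta_\lambda(\mathcal G)=\max\ \|\mathrm{Cov}(q_{\mathbf A},q_{\mathbf B}\mid\mathcal G)\|_\lambda .$$
The covariance is taken pointwise in $j$, and the maximum is over splits whose two sides are reachable.

**Lemma A.2 (Stability of identification).** *For every reachable $\mathbf A$ and $\lambda\in\{1,2\}$,*
$$\|q_{\mathbf A}^{\mathcal G}-\hat q_{\mathbf A}\|_\lambda\le C\big(\|p^{\mathcal G}-\hat p\|_\lambda+\Delta_\lambda(\mathcal G)+N^{-1/2}\big).$$

*Proof.* Write $g\approx g'$ if $\|g-g'\|_\lambda$ obeys a bound of the stated form. For functions with values in $[1/C,C]$, this relation is preserved by averages, products and quotients. We induct on the derivation, starting from $p^{\mathcal G}\approx\hat p$.

*Rule 1.* Condition on $M$, the positions, and the columns outside $\mathbf A\setminus\mathbf A'$. By (3), each term of $\mathrm{Av}_{\mathbf A\setminus\mathbf A'}q_{\mathbf A}$ has mean $q_{\mathbf A'}$. Two terms are independent unless they share a cell in an averaged column, so the variance is at most $C/N$. Jensen's inequality then gives
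$$\mathrm{Av}_{\mathbf A\setminus\mathbf A'}\,q^{\mathcal G}_{\mathbf A}\approx q^{\mathcal G}_{\mathbf A'}.\tag{6}$$

*Rule 3.* By (3), for a split with reachable sides,
$$q^{\mathcal G}_{\mathbf A\cup\mathbf B}=q^{\mathcal G}_{\mathbf A}q^{\mathcal G}_{\mathbf B}+\mathrm{Cov}(q_{\mathbf A},q_{\mathbf B}\mid\mathcal G)\approx q^{\mathcal G}_{\mathbf A}q^{\mathcal G}_{\mathbf B}.\tag{7}$$

*Rule 2.* Let $\mathbf B=\mathbf A\setminus\mathbf S$ and $i\in\mathbf S$. The pairs $(\mathbf S_{\le i},\mathbf B_{<i})$ and $(\mathbf S_{<i},\mathbf B_{<i})$ are splits with reachable sides. Their unions are the ancestral sets $\mathbf A_{\le i}$ and $\mathbf A_{<i}$. By (6) and (7),
$$\frac{\mathrm{Av}_{\mathbf A_{>i}}\hat q_{\mathbf A}}{\mathrm{Av}_{\mathbf A_{\ge i}}\hat q_{\mathbf A}}\approx\frac{q^{\mathcal G}_{\mathbf A_{\le i}}}{q^{\mathcal G}_{\mathbf A_{<i}}}\approx\frac{q^{\mathcal G}_{\mathbf S_{\le i}}}{q^{\mathcal G}_{\mathbf S_{<i}}}.$$
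The product over $i\in\mathbf S$ telescopes to $q_{\mathbf S}^{\mathcal G}$. $\square$

### A.2 Decorrelating the Two Sides of a Split

We now reveal the mechanisms at a few random values of their free arguments and latents. This is done only in the analysis.

**Codes.** For each array $a$, fix an $\epsilon$-cover of $\mathcal F_i$ on the points $a(j)$. It consists of at most $e^H$ functions with values in $[1/c,c]$.

A *location* $\omega=(j,\mathbf u)$ consists of $j\in[N]^n$ and values of all the latents. Fixing the free arguments of $k_i$ at $a(j)$ and its latents at $\mathbf u_i$ gives a member of $\mathcal F_i$. Let $\gamma_i(\omega)$ be the first cover element within $\epsilon$ of that member. It depends on $\omega$ only through $(j_{\mathbf R_i},\mathbf u_i)$.

Let $\tilde k_i(\omega)$ be the value of $\gamma_i(\omega)$ at $a(j)$. Let $\tilde s_i(j_i)\in[1/c,c]$ be $s_i(a_i(j_i))$ rounded to precision $1/N$. The *code* $\gamma(\omega)$ lists, for all $i$, the index of $\gamma_i(\omega)$ and the value $\tilde s_i(j_i)$. It is a function of $(M,a,\omega)$ with at most $e^{CH}$ values.

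Draw independent uniform locations $\boldsymbol\omega=(\omega_1,\dots,\omega_{2N})$, where $\omega_l=(j^l,\mathbf u^l)$. Let $\Gamma$ be any function of $(M,a)$ with at most $e^\beta$ values, where $\beta\ge1$. Set
$$\mathcal G_k=\sigma\big(O,\boldsymbol\omega,\Gamma,\gamma(\omega_1),\dots,\gamma(\omega_k)\big),\qquad e_k=\max_{\mathbf A\text{ reachable}}\|q_{\mathbf A}^{\mathcal G_k}-\hat q_{\mathbf A}\|_2.$$
Lemmas A.1 and A.2 give
$$e_k\le C\Big(\Delta_2(\mathcal G_k)+\sqrt{(\beta+kH)/N}\Big).\tag{8}$$

**Lemma A.3 (What the codes determine).** *For $1\le k\le2N$ there are $\mathcal G_k$-measurable functions $s_i^{(k)}$ and $q^{(k)}_{\mathbf B}$, with values in $[1/C,C]$, such that the following holds with probability at least $1-N^{-2}$. For all $k$ and all points of $[N]^n$, with $\tau_k=C(\epsilon+\sqrt{\log N/k})$:*

1. *$|s_i^{(k)}-s_i|\le\tau_k$ whenever $V_i\notin\mathbf R_i$;*
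2. *$|q^{(k)}_{\mathbf B}-q_{\mathbf B}|\le\tau_k$ whenever $\mathbf R_i=\emptyset$ for all $i\in\mathbf B$.*

*Proof.* For the first statement, note that $s_i(v_i)=\int g(v_i,\mathbf v_{<i})\,d\nu_{\mathbf V_{<i}}$, where
$$g=\int k_i\prod_{i'<i}\frac{k_{i'}}{s_{i'}}\,d\mathbf u.$$
Let $j^l[j_i]$ be $j^l$ with its $i$th coordinate replaced by $j_i$, and define
$$s_i^{(k)}(j_i)=\frac1k\sum_{l\le k}\gamma_i(\omega_l)\big(a(j^l[j_i])\big)\prod_{i'<i}\frac{\tilde k_{i'}(\omega_l)}{\tilde s_{i'}(j^l_{i'})}.$$
Since $V_i\notin\mathbf R_i$, the replacement leaves the free arguments unchanged. Undoing the rounding changes each term by at most $C\epsilon$. Given $(M,a)$, the unrounded terms are independent and bounded. Their mean is the average $\bar g$ of $g(a_i(j_i),a(j')_{<i})$ over $j'\in[N]^n$.

Now condition on $M$, the positions, and the observation that supplies the cell $a_i(j_i)$. For all but a fraction $C/N$ of the $j'$, the cells of $a(j')_{<i}$ come from distinct other observations. So the mean of $\bar g$ is within $C/N$ of $s_i$. Each of the at most $nN$ other observations changes $\bar g$ by at most $C/N$.

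McDiarmid's inequality for $\bar g$, Hoeffding's inequality for the sum, and a union bound prove the first statement.

For the second, define
$$q_{\mathbf B}^{(k)}=\frac1k\sum_{l\le k}\prod_{i\in\mathbf B}\frac{\gamma_i(\omega_l)}{s_i^{(k)}}.$$
Here $\gamma_i(\omega_l)$ is within $\epsilon$ of $k_i(\cdot,\mathbf u_i^l)$ at every point. Apply Hoeffding's inequality to the numerators, take a union bound over $k$ and the $N^n$ points, and use the first statement. $\square$

The next proof uses the pinning argument of [18, 19].

**Lemma A.4 (Decorrelation).** *For every integer $K\in[1,N]$ there is $k\in[K,2K)$ with*
$$\Delta_2(\mathcal G_k)\le C\big(\epsilon+\sqrt{H/K}\big).$$

*Proof.* Let $\omega'$ be one more independent uniform location. By the chain rule,
$$\sum_{k=K}^{2K-1}I\big(\gamma(\omega_{k+1});\gamma(\omega')\mid\mathcal G_k,\omega'\big)\le CH.$$
Choose a $k$ whose term is at most $CH/K$. The posterior of $M$ given $(\mathcal G_k,\omega')$ does not depend on $\omega_{k+1}$ or $\omega'$. Let $I(\omega,\omega')$ be the mutual information of $\gamma(\omega)$ and $\gamma(\omega')$ under this posterior. Then
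$$\mathbb E\iint I(\omega,\omega')\,d\omega\,d\omega'\le CH/K.\tag{9}$$

Fix a split $(\mathbf A,\mathbf B)$. Define
$$\alpha_{\mathbf A}(j,\mathbf u)=\prod_{i\in\mathbf A}\tilde k_i(j,\mathbf u)\Big/\prod_{i\in\mathbf A:\,V_i\in\mathbf R_i}\tilde s_i(j_i),\qquad\bar\alpha_{\mathbf A}(j)=\int\alpha_{\mathbf A}(j,\mathbf u)\,d\mathbf u,$$
and likewise for $\mathbf B$.

Given locations $\omega,\omega'$, form a third location $\omega''$. It takes the coordinates in $\bigcup_{i\in\mathbf A}\mathbf R_i$ and the latents of $\mathbf A$ from $\omega$, and everything else from $\omega'$. By the definition of $G^+$, the mechanisms in $\mathbf A$ and $\mathbf B$ share no free argument and no latent. So for fixed $a,\omega,\omega'$, the value $\alpha_{\mathbf A}(\omega'')$ is a function of $\gamma(\omega)$, and $\alpha_{\mathbf B}(\omega'')$ is a function of $\gamma(\omega')$. Pinsker's inequality gives
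$$\mathrm{Cov}\big(\alpha_{\mathbf A}(\omega''),\alpha_{\mathbf B}(\omega'')\mid\mathcal G_k\big)^2\le C\,I(\omega,\omega').$$

If $\omega,\omega'$ are independent and uniform, then $\omega''$ is uniform. Since the two sides use disjoint latents,
$$\mathrm{Cov}(\bar\alpha_{\mathbf A},\bar\alpha_{\mathbf B}\mid\mathcal G_k)=\int\mathrm{Cov}(\alpha_{\mathbf A},\alpha_{\mathbf B}\mid\mathcal G_k)\,d\mathbf u.$$
By Jensen's inequality, (9) and $|\Lambda|\ge2^{-n}N^n$, the squared norm $\|\cdot\|_2^2$ of this function is at most $CH/K$.

Finally, by Lemma A.3, $q_{\mathbf A}$ is within $C\tau_k$ in $\|\cdot\|_2$ of
$$\bar\alpha_{\mathbf A}\Big/\prod_{i\in\mathbf A:\,V_i\notin\mathbf R_i}s_i^{(k)},$$
and likewise for $\mathbf B$. The denominators are $\mathcal G_k$-measurable and bounded below, so they factor out of the covariance. Since $H\ge\log N$, we have $\tau_k\le C(\epsilon+\sqrt{H/K})$, and the lemma follows. $\square$

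### A.3 Proofs of Theorems 2 and 3

We first show, with the respective value of $\rho$, that
$$\big\|\mathbb E[q_{\mathbf D}\mid O,\Gamma]-\hat q_{\mathbf D}\big\|_1\le C\big(\rho+\sqrt{\beta/N}\big).\tag{10}$$
The left side is at most $C$. So we may assume that $\rho\le1$, that $\beta\le N$, and that $N$ exceeds any given constant.

**Step 1: the bound (10) for Thm. 2.** Let $K=\lceil(N^2/H)^{1/3}\rceil$ and take $k$ from Lemma A.4. Both $\sqrt{H/K}$ and $KH/N$ are at most $2(H^2/N)^{1/3}$. Hence $\Delta_2(\mathcal G_k)\le C\rho$, and (8) gives $e_k^2\le C(\rho+\beta/N)$.

The weights $\hat q$ are $\mathcal G_0$-measurable. So the law of total covariance reads
$$\mathrm{Cov}(q_{\mathbf A},q_{\mathbf B}\mid\mathcal G_0)=\mathbb E\big[\mathrm{Cov}(q_{\mathbf A},q_{\mathbf B}\mid\mathcal G_k)\mid\mathcal G_0\big]+\mathrm{Cov}\big(q_{\mathbf A}^{\mathcal G_k}-\hat q_{\mathbf A},\,q_{\mathbf B}^{\mathcal G_k}-\hat q_{\mathbf B}\mid\mathcal G_0\big).$$
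By Cauchy–Schwarz,
$$\Delta_1(\mathcal G_0)\le\Delta_2(\mathcal G_k)+e_k^2\le C(\rho+\beta/N).$$
Lemma A.2 with $\lambda=1$ and Lemma A.1 with $Z=\Gamma$ now give (10).

**Step 2: the bound (10) for Thm. 3.** Take $\epsilon=1/N$ and $H=Cd\log N$. By assumption, every split has a side $\mathbf B$ without free arguments. Let $k$ and $l$ range over the powers of two between $k_0$ and $k_1$. Here $k_1\in(N/2,N]$, and $k_0$ is chosen below. Write
$$q_{\mathbf B}=q_{\mathbf B}^{(k)}+\sum_{k\le l<k_1}D_l+\big(q_{\mathbf B}-q_{\mathbf B}^{(k_1)}\big),\qquad D_l=q_{\mathbf B}^{(2l)}-q_{\mathbf B}^{(l)}.$$
The first term is $\mathcal G_k$-measurable, and the last has norm at most $C\tau_{k_1}$. Since $D_l$ is $\mathcal G_{2l}$-measurable,
$$\mathrm{Cov}(q_{\mathbf A},D_l\mid\mathcal G_k)=\mathrm{Cov}\big(q_{\mathbf A}^{\mathcal G_{2l}}-\hat q_{\mathbf A},\,D_l\mid\mathcal G_k\big).$$
Truncating $D_l$ at $\pm2\tau_l$ changes it with probability at most $N^{-2}$. So this covariance has norm at most $4\tau_le_{2l}+C/N$.

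Let $\Delta^*=\max_k\Delta_2(\mathcal G_k)$. Insert (8) and sum over the at most $C\log N$ values of $l$:
$$\Delta^*\le C\sqrt{\frac{\log N}{k_0}}\Big(\Delta^*+\sqrt{\beta/N}\Big)+C(\log N)^{3/2}\sqrt{H/N}.$$
Choose $k_0$ of order $\log N$, large enough that the first coefficient is at most $1/2$. Then $\Delta^*\le C(\rho+\sqrt{\beta/N})$. By (8), the same bound holds for $e_{k_0}$. Conditioning on $(O,\Gamma)$ gives (10).

**Step 3: the bounds (2) on average over $\Pi$.** Let $\varphi$ be any function on $\Lambda$ that is determined by $(O,\Gamma)$ and satisfies $|\varphi|\le1$. By (10),
$$|\mathbb E\langle\varphi\,(q_{\mathbf D}-\hat q_{\mathbf D})\rangle|\le C\big(\rho+\sqrt{\beta/N}\big).\tag{11}$$

For estimation, let $\Gamma$ be $\theta_f$ rounded to a multiple of $1/N$, and let $\varphi=\mathrm{sign}(\Gamma-\hat\theta_f)f$. By (1) and the variance bound used for (6), $\mathbb E|\langle fq_{\mathbf D}\rangle-\theta_f|\le C/\sqrt N$. Hence
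$$\mathbb E|\Gamma-\hat\theta_f|\le\mathbb E\langle\varphi\,(q_{\mathbf D}-\hat q_{\mathbf D})\rangle+C/\sqrt N\le C\rho.$$

For learning, the grid average $\langle\cdot\rangle$ is an average, over matchings of the columns, of means of $N-t$ independent draws from $\nu$. Symmetrization and the covering bound [2, Thm. 12.2] therefore give
$$\mathbb E\sup_h|\langle\ell_hq_{\mathbf D}\rangle-\mathcal R(h)|\le C\sqrt{d_{\mathcal H}\log N/N}.\tag{12}$$
Let $h^*=h^*(M)$ have risk within $1/N$ of the infimum. Fix a $1/N$-cover of the losses on the array, and let $\Gamma$ index an element close to $\ell_{h^*}$. We can take $\beta\le Cd_{\mathcal H}\log N$.

Apply (11) both to $\ell_{\hat h}$ and to that cover element. Together with (12), each step of
$$\mathbb E\,\mathcal R(\hat h)\le\mathbb E\langle\ell_{\hat h}\hat q_{\mathbf D}\rangle\le\mathbb E\langle\ell_{h^*}\hat q_{\mathbf D}\rangle\le\mathbb E\,\mathcal R(h^*)$$
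holds up to an additive error of the size allowed in (2).

**Step 4: from priors to the worst case.** Let $b$ be the bound from Step 3, which does not depend on $\Pi$. The expected error of a procedure at $M$ depends only on the two tables $P(\mathbf v)$ and $\nu_{\mathbf X}(\mathbf x)P(\mathbf y|do(\mathbf x))$. For fixed $m$, it is Lipschitz in these tables, uniformly over the procedures considered. So there is a finite $\mathfrak M_0\subseteq\mathfrak M$ that determines every worst-case error to within $1/N$.

Consider the error vectors on $\mathfrak M_0$ of finite mixtures of runs of Algo. 1. They form a convex set. Suppose it missed the orthant where all coordinates are below $b+1/N$. A separating hyperplane would then give a prior under which every run has average error at least $b+1/N$. This contradicts Step 3 for the run using that prior. Some mixture therefore has error at most $b+2/N$ on all of $\mathfrak M$. $\square$

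## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

Sufficiency follows from Thm. 2. For necessity, we first build a noisy version of the parity models of [21] on $G^+$. We then hide the extra latents inside free arguments, using the random-labelling device of [20].

**Step 1: two models for $G^+$.** Prop. 1 applied to $G^+$ gives a $C$-component $\mathbf S$ of $G^+_{\mathbf D}$ and a set $\mathbf T\supsetneq\mathbf S$. The set $\mathbf T$ is connected by bidirected edges and satisfies $\mathbf T=An(\mathbf S)_{G_{\mathbf T}}$. Maximality of $\mathbf S$ implies $\mathbf T\not\subseteq\mathbf D$.

Choose a bidirected spanning tree $\mathcal T$ of $\mathbf T$ that contains a spanning tree $\mathcal T_{\mathbf S}$ of $\mathbf S$. For each $l\in\mathbf T\setminus\mathbf S$, choose a child $\pi(l)\in\mathbf T$. For each $l\in\mathbf D\setminus\mathbf Y$, choose a child $\pi'(l)\in\mathbf D$. Fix $\eta\in(0,1)$ with $(1-\eta)^2\ge1/c$ and $(1+\eta)^2\le c$.

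Let $V_i=(z_i,z_i')$ consist of two signs. Give each edge $e\in\mathcal T$ a fair latent sign $u_e$. Take $\mu_i$ uniform and $k_i=\phi_i\psi_i$, where
$$\begin{aligned}
\text{model 0:}\quad&\phi_i=1+\eta\,z_i\prod_{\pi(l)=i}z_l\prod_{e\in\mathcal T,\,e\ni i}u_e&&(i\in\mathbf T),\\
\text{model 1:}\quad&\phi_i=1+\eta^{|\mathbf T|/|\mathbf S|}\,z_i\prod_{e\in\mathcal T_{\mathbf S},\,e\ni i}u_e&&(i\in\mathbf S),\\
\text{both:}\quad&\psi_i=1+\eta\,z_i'\,z_i^{\mathbb 1[i\in\mathbf S]}\prod_{\pi'(l)=i}z_l'&&(i\in\mathbf D).
\end{aligned}$$
All unspecified factors equal $1$. Averaging over $z_i'$ and then $z_i$ shows that these are valid mechanisms.

Expand $\prod_i\phi_i$ and average over the latents. A term survives only if it uses both or neither endpoint of every tree edge. So only the empty and the full term survive, and both models give $1+\eta^{|\mathbf T|}\prod_{i\in\mathbf S}z_i$. Their observational distributions therefore agree.

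The average of $\prod_{i\in\mathbf D}\phi_i$ is this same function in model 1. In model 0 it equals $1$, because $\mathbf T\not\subseteq\mathbf D$.

Next, multiply $\prod_{i\in\mathbf D}\psi_i$ by $\prod_{i\in\mathbf Y}z_i'$ and average over the $z'$. A surviving term must use every $i\in\mathbf Y$. It must use $l\in\mathbf D\setminus\mathbf Y$ exactly when it uses $\pi'(l)$. So it uses all of $\mathbf D$, and the result is $\eta^{|\mathbf D|}\prod_{i\in\mathbf S}z_i$.

Let $f=\frac12(1+\prod_{i\in\mathbf Y}z_i')$ and $\delta=\frac12\eta^{|\mathbf D|+|\mathbf T|}$. Under every intervention $do(\mathbf x)$, the mean of $f$ is $\frac12$ in model 0 and $\frac12+\delta$ in model 1.

**Step 2: models for $G$.** For each edge $e=\{i,l\}\in\mathcal T$ that is not a bidirected edge of $G$, choose a variable in $\mathbf R_i\cap\mathbf R_l$. Append to it an index $b_e\in[L]$. Replace $u_e$ by $\sigma_e(b_e)$, where $\sigma_e:[L]\to\{\pm1\}$ is a fixed labelling. Keep the $\mu_i$ uniform.

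This gives SCMs for $G$ in which the indices are independent and uniform. Once the free arguments and latents are fixed, $\phi_i$ and $\psi_i$ are each determined up to one sign. So eight functions suffice for $\mathcal F_i$, across both models and all labellings.

Draw the labellings uniformly at random. With probability at least $1-nm^2/L$, no index $b_e$ repeats among the $m$ observations. Given such indices, all the values $\sigma_e(b_e)$ are independent fair signs. By Step 1, the two mixture laws of the sample are then within $nm^2/L$ in total variation.

An index carried by a treatment is read only by children of that treatment, because no treatment is free in its own mechanism. Under $\nu_{\mathbf X}$, such indices are therefore uniform and independent of the treatments' signs. So in the experiment defining $\theta_f$, the replaced latents are independent signs with means $\bar\sigma_e=L^{-1}\sum_b\sigma_e(b)$. It follows that $\theta_f$ is within $\sum_e|\bar\sigma_e|$ of its value in Step 1. This sum has expectation at most $n/\sqrt L$.

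As $L\to\infty$, the two mixtures become indistinguishable, while their targets converge to $\frac12$ and $\frac12+\delta$. For large $L$, every estimator thus has worst-case expected error at least $\delta/4$.

For learning, take the constant hypotheses $\frac12$ and $\frac12+\delta$ with loss $(h-f)^2$. The wrong one has excess risk $\delta^2-o(1)$, and it is chosen with average probability at least $\frac12-o(1)$. So $\delta_0=\delta^2/4$ works for both claims. $\square$

### B.2 Proof of Theorem 4

We use a sparse mixture, as in lower bounds for high-dimensional regression [8]. The point is to make the same function admissible for both mechanisms.

Let $L$ be the least power of two with $r^2L^3\ge m$. Then $L\ge10\log m$ and $r^2L^3<8m$. Let $L'$ be the power of two in $[1600m,3200m)$. The covariates are independent and uniform:
$$W_1=(b_1,\xi_1)\in[r]\times\{0,1\}^{\log_2L},\qquad W_2=(b_2,\xi_2)\in[r]\times\{0,1\}^{\log_2L'}.$$
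Let $\mathcal C_1$ consist of the functions of $w_1$ that, on each block $b_1$, equal a parity of $\xi_1$ or its negative. Define $\mathcal C_2$ likewise for $w_2$. Their sizes are $(2L)^r$ and $(2L')^r$.

**Step 1: a random function.** Independently for each of the $r^2L$ triples $(b_1,\xi_1,b_2)$, choose a uniformly random set of $L$ distinct parities of $\xi_2$, with independent fair signs. Let $g(w_1,w_2)$ be their signed average. Then $|g|\le1$ and $\mathbb E_{W}g^2=1/L$. For every $w_1$, the function $g(w_1,\cdot)$ lies in the convex hull of $\mathcal C_2$.

Now fix $(b_1,w_2)$. As $\xi_1$ varies, the $L$ values $\sqrt L\,g$ are independent normalized sums of $L$ fair signs. Each satisfies $\mathbb E\exp(Lg^2/4)\le\sqrt2$. Hence
$$\mathbb P\Big(\sum_{\xi_1}g^2>4\Big)\le(\sqrt2/e)^L\le e^{-L/2}\le m^{-5}.$$
Call $g$ *good* if the sum is at most $4$ for all $r^2L'$ choices of $(b_1,w_2)$. This fails with probability at most $3200m^{-3}<0.01$.

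By Parseval and Cauchy–Schwarz, the Fourier coefficients of $g$ in $\xi_1$ have $\ell_1$-norm at most $(\sum_{\xi_1}g^2)^{1/2}$. So for good $g$ and every $w_2$, the function $g(\cdot,w_2)/2$ lies in the convex hull of $\mathcal C_1$.

**Step 2: the SCMs.** Let $X,Z,Y$ be signs, and let $u$ be a fair latent sign shared by $X$ and $Y$. Put $\eta=1-1/c$. With uniform $\mu_i$, consider
$$k_X=1+\eta xu,\qquad k_Z=1+\eta z\,\mathbb 1[x=1]\,\chi_2(w_2),\qquad k_Y=1+\tfrac\eta2\,yz(\eta-u)\,\chi_1(w_1),$$
where $\chi_1\in\mathcal C_1$ and $\chi_2\in\mathcal C_2$. These functions take values in $[1/c,c]$. They form classes of log-cardinality, and hence pseudo-dimension, at most $Cr\log m$.

Let $g$ be good or identically zero. Using $w_1$ and its private latent, the mechanism of $Z$ selects $\chi_2$ with mean $g(w_1,\cdot)$. Using $w_2$ and its private latent, the mechanism of $Y$ selects $\chi_1$ with mean $g(\cdot,w_2)/2$. This defines $M_g\in\mathfrak M$.

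Since $\mathbb E_u[(1+\eta xu)(\eta-u)]=\eta(1-x)$, the observational density with respect to the uniform law is
$$1+\zeta g,\qquad\zeta=\eta z\,\mathbb 1[x=1]+\tfrac{\eta^2}2\,yz\,\mathbb 1[x=-1].$$
Also,
$$\mathbb E[Y|do(X=1)]=\frac{\eta^3}4\,\mathbb E_Wg^2,\qquad\mathbb E[Y|do(X=-1)]=0.$$
For $f=(1+y)/2$, the target is therefore $\frac12$ when $g=0$, and $\frac12+\eta^3/(16L)$ when $g$ is good.

**Step 3: indistinguishability.** The function $1+\zeta g$ is a density for every $g$, good or not. Let $g,g'$ be independent copies. Let $T$ count the parities they share, summed over the triples. Then $|\mathbb E_Wgg'|\le T/(r^2L^3)\le T/m$.

Under the uniform law, $\zeta$ is independent of the covariates, has mean zero, and satisfies $|\zeta|\le1$. So the chi-squared divergence of the mixture law of the sample from its law under $g=0$ obeys
$$1+\chi^2=\mathbb E\big(1+\mathbb E\zeta^2\cdot\mathbb E_Wgg'\big)^m\le\mathbb E\,e^T\le\Big(1+\frac{2L}{L'}\Big)^{r^2L^2}\le e^{16m/L'}\le e^{0.01}.$$
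The middle inequality bounds the exponential moment of each hypergeometric count by that of the corresponding binomial [12, Thm. 4].

The total variation distance is thus below $0.06$, and below $0.07$ after conditioning on $g$ being good. The two targets differ by $\eta^3/(16L)$. Every estimator therefore has worst-case expected error at least
$$\frac{0.93\,\eta^3}{32L}\ge C^{-1}(r^2/m)^{1/3}.\qquad\square$$
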